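\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the Slowest Possible Growth of the Mean Exit Time of the
Shiryaev--Roberts Process Started at a Quasistationary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_{n+1}=(1+M_n)\Lambda_{n+1}$, where the $\Lambda_n$ are iid and
nonnegative with mean one. Let $\gamma_A$ be the mean time needed to exceed $A$
from a quasistationary distribution for that level. We study how fast
$\gamma_A$ must increase. For any levels $A<B$ at which quasistationary
distributions exist,
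\[
\gamma_B-1>B\,\frac{\gamma_A-1}{\gamma_A+A},
\]
and no larger coefficient of $B$ is valid for all laws of $\Lambda_n$ and all
$B>A$. Given only that $\gamma_A\ge\gamma\ge2$, the infimum of $\gamma_B$ over
these laws is, up to absolute constant factors,
\[
\gamma+\frac{B}{\log\{e+\gamma(1-1/\gamma)^{-A}/B\}} .
\]
The first inequality follows from a comparison of the two quasistationary
distributions in the increasing concave order.
\end{abstract}

\section{Introduction}

The Shiryaev--Roberts statistic accumulates likelihood ratios and signals a
change in distribution when it exceeds a level $A$. Starting it at the
quasistationary distribution $\Qb_A$ gives an asymptotically minimax procedure
\citep{P85,TPP}. The mean time to false alarm $\gamma_A$ of this procedure
depends on $A$ in two ways, since raising the level also changes the starting
distribution.

\citet{PT10} give conditions on a nonnegative Markov process from which they
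conclude that $\gamma_A$ is nondecreasing and that $\Qb_A$, rescaled by $A$, is
stochastically nonincreasing. The journal version \citep{PT11} treats the
monotonicity of the exit time and of $\Qb_A$ itself. These statements contain no
rate, and in that generality there is none. An iid sequence with distribution
function $x^\varepsilon/(1+x^\varepsilon)$ meets the conditions, and has
$\gamma_A=1+A^\varepsilon$. For the Shiryaev--Roberts process, the quantitative
results known to us concern one fixed model. In the nonarithmetic case, under
moment conditions, $\gamma_A$ is asymptotically proportional to $A$ and the mean
of $\Qb_A$ is $O(\log A)$ (cf.\ \citealp{P87,TPP}). For the Shiryaev--Roberts
diffusion there are explicit bounds at every level \citep{Pol17,BP}.

Here we ask how far the inequality $\gamma_B\ge\gamma_A$ can be improved for the
Shiryaev--Roberts process when all that is known about the iid likelihood ratios
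is that their mean is one. We assume that quasistationary distributions exist at
both levels. Theorem~\ref{t1} gives a scaling inequality that needs no other
condition: one rescales by $\gamma_A-1$ instead of $A$, and uses the increasing
concave order. A linear lower bound for $\gamma_B$ follows. Theorem~\ref{t2}
shows that its slope is best possible. For $\gamma_A\ge2$ it also determines the
best lower bound of any form, up to an absolute constant factor. The idea behind
Theorem~\ref{t1} is that ignoring observations at random cannot help a detector,
in the spirit of \citet{Bl}.

\section{Results and Examples}

Consider the Markov process
\[
M_{n+1}=(1+M_n)\Lambda_{n+1},\qquad n=0,1,\dots,
\]
and write $\Lambda$ for a copy of $\Lambda_1$ that is independent of all other
variables. We assume:
\begin{description}
\item{(A1)} The $\Lambda_n$ are iid, nonnegative and independent of $M_0$, and
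$\Eb\Lambda=1$.
\item{(A2)} At each level $A>0$ under consideration there is a quasistationary
distribution. This means a law $\Qb_A$ on $[0,A]$ such that, for $R_A\sim\Qb_A$,
\[
\lambda_A=\Pb\{(1+R_A)\Lambda\le A\}>0,
\]
and the conditional law of $(1+R_A)\Lambda$ given this event is $\Qb_A$.
\end{description}
Uniqueness is not required: the results hold for every choice of $\Qb_A$. If
$\Lambda$ is continuous, then $\Pb\{(1+r)\Lambda\le x\}$ is continuous in $r$.
In that case the limiting conditional distribution used by \citet{PT10}
satisfies (A2) whenever it exists and has $\lambda_A>0$.

Let $\mu_A=\Eb R_A$. By (A1) and (A2),
\[
1+\mu_A=\lambda_A\mu_A+\Eb[(1+R_A)\Lambda;\ (1+R_A)\Lambda>A],
\]
so $\lambda_A<1$. When $M_0\sim\Qb_A$, the exit time
$T_A^{\Qb_A}=\min\{n\ge1: M_n>A\}$ is geometric with mean
$\gamma_A=1/(1-\lambda_A)$. The last display becomes the familiar identity
\begin{equation}\label{mean}
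\gamma_A+\mu_A=\Eb[(1+R_A)\Lambda\mid(1+R_A)\Lambda>A]>A .
\end{equation}

\begin{theorem}\label{t1}
Let $0<A<B$, and let {\rm(A1)} and {\rm(A2)} hold at both levels. Then:

\noindent{\rm(i)} for every nondecreasing concave function $g$ on $[0,\infty)$,
\[
\Eb g\Bigl(\frac{1+R_B}{\gamma_B-1}\Bigr)\le
\Eb g\Bigl(\frac{1+R_A}{\gamma_A-1}\Bigr);
\]
{\rm(ii)} $\gamma_B\ge\gamma_A$, and
\[
\gamma_B-1>B\,\frac{\gamma_A-1}{\gamma_A+\mu_A}\ge
B\,\frac{\gamma_A-1}{\gamma_A+A}.
\]
\end{theorem}

Thus a calibration at one level gives an explicit false alarm guarantee at all
higher levels. To describe the best such guarantee, define for $0<A<B$ and
$\gamma>1$
\[
\Gamma(A,\gamma;B)=\inf\{\gamma_B:\ \gamma_A\ge\gamma\}.
\]
The infimum is over all laws of $\Lambda$ and all $\Qb_A,\Qb_B$ that satisfy
(A1) and (A2). Put
\[
H=\gamma\,(1-1/\gamma)^{-A}.
\]

\begin{theorem}\label{t2}
{\rm(i)} There is an absolute constant $C$ such that, for all $0<A<B$ and
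$\gamma\ge2$,
\[
\frac1C\Bigl\{\gamma+\frac{B}{\log(e+H/B)}\Bigr\}\le\Gamma(A,\gamma;B)\le
C\Bigl\{\gamma+\frac{B}{\log(e+H/B)}\Bigr\}.
\]
{\rm(ii)} For all $0<A<B$ and $\gamma>1$, we have $\Gamma(A,\gamma;B)=\gamma$ if
and only if $B\le A+\gamma$. Moreover,
\[
\min_{B>A}\frac{\Gamma(A,\gamma;B)-1}{B}=\frac{\gamma-1}{\gamma+A}.
\]
{\rm(iii)} For fixed $A>0$ and $\gamma>1$ there are $c_1,c_2>0$ such that, for
all large $B$,
\[
B-c_1\log B\le\Gamma(A,\gamma;B)\le B-c_2\log B .
\]
\end{theorem}

Monotonicity is therefore all that can be guaranteed up to the level $A+\gamma$,
and strict growth is forced beyond it. When $A$ is much larger than
$\gamma\ge2$, the guaranteed ratio $\gamma_B/B$ starts at order $\gamma/A$. It
reaches order one only when $B$ is of order $H$, which is exponentially large in
$A/\gamma$.

We give the examples first. Examples (I) and (II) supply the upper bounds in
Theorem~\ref{t2}, and example (III) marks two limits of Theorem~\ref{t1}.

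\medskip\noindent
(I) \emph{A process that waits at the level.} For $G>1$, let
\[
\Lambda=\frac{A}{1+A}\ \text{ with probability }1-\frac1G,\qquad
\Lambda=\frac{A+G}{1+A}\ \text{ with probability }\frac1G .
\]
Then $\Eb\Lambda=1$. From $A$ the process either stays at $A$ or jumps to $A+G$.
The unit mass at $A$ is thus quasistationary at every level $B\in[A,A+G)$, with
$\gamma_B=G$.

\medskip\noindent
(II) \emph{Success runs.} Let $0<\theta<1$ and $p=1-\theta$. Let $\Lambda=0$
with probability $\theta$, and $\Lambda=1/p$ otherwise. This is the likelihood
ratio for a change from the uniform law on $(0,1)$ to the uniform law on
$(0,p)$. Put $r_0=0$ and $r_j=p^{-1}+\dots+p^{-j}$, so that
$j\le r_j\le jp^{-j}$. Define $N=N(A)$ by $r_{N-1}\le A<r_N$.

A path that stays in $[0,A]$ for more than $A$ steps must visit $0$. Hence
$\Qb_A$ is carried by $r_0,\dots,r_{N-1}$, and (A2) is equivalent to
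\begin{equation}\label{run}
\Qb_A\{r_j\}=\theta p^j\lambda_A^{-j-1}\quad(0\le j<N),\qquad
\theta\sum_{j=0}^{N-1}p^j\lambda_A^{-j-1}=1 .
\end{equation}
These equations have a unique solution with $\lambda_A>0$. Since
$\lambda_A\ge\theta$, we have $\gamma_A\ge1/p$, with equality if $N=1$. Every
exit lands at $r_N$, so \eqref{mean} gives $\gamma_A=r_N-\mu_A$.

\medskip\noindent
(III) \emph{Concavity and the condition on the mean cannot be dropped.} Let
$\Lambda$ take the values $0$, $1$, $44/19$ with probabilities $0.5$, $0.12$,
$0.38$, so that $\Eb\Lambda=1$. For $A=1/2$ we have $R_A=0$ and $\gamma_A=2$.
For $B=1$ we have $\Qb_B\{0\}=5/6$, $\Qb_B\{1\}=1/6$ and $\gamma_B=5/2$. Thus
$(1+R_A)/(\gamma_A-1)=1$, whereas $(1+R_B)/(\gamma_B-1)=4/3$ with positive
probability. So Theorem~\ref{t1}(i) does not extend to all nondecreasing $g$.

If instead $\Lambda$ equals $0$ or $4$ with equal probabilities, a run of $n$
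fours causes an exit as soon as $4^n>B$. The mean waiting time for such a run is
$2^{n+1}-2$. Hence $\gamma_B\le4\sqrt B$ for $B\ge1$, and linear growth fails.

\begin{proof}[Proof of Theorem~\ref{t1}]
We first check that $\lambda_A\le\lambda_B$. Let $a$ and $l$ be the essential
infima of $R_A$ and $\Lambda$. Conditioning a variable to be at most $A$ does not
change its essential infimum, so $a=(1+a)l$. Hence $l<1$ and $a=l/(1-l)$, and
$a$ is also the essential infimum of $R_B$. With $y=B/A>1$, the event
$\{1+R_B\le y(1+a)\}$ therefore has probability $\pi>0$. Run two processes $M_n$
and $M_n'$ with the same $\Lambda_n$, from independent starting points $R_A$ and
$R_B$. On that event, induction gives $M_n'\le yM_n$ for all $n\ge1$. Thus
$\lambda_B^n\ge\pi\lambda_A^n$ for all $n$, so $\lambda_B\ge\lambda_A$ and
$\gamma_B\ge\gamma_A$.

For an integrable variable $Z\ge0$ with quantile function $F_Z^{-1}$, let
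\[
m_Z(u)=\frac1u\int_0^uF_Z^{-1}(v)\,dv,\qquad 0<u\le1 .
\]
The function $u\,m_Z(u)$ is convex, and $m_{b+cZ}=b+c\,m_Z$ for $b,c\ge0$. We
use the following standard fact \citep[Theorem~4.A.3]{SS}: $m_Z\le m_{Z'}$ on
$(0,1]$ if and only if $\Eb g(Z)\le\Eb g(Z')$ for all nondecreasing concave $g$.
It yields
\begin{equation}\label{order}
m_Z\le m_{Z'}\ \Longrightarrow\ m_{Z\Lambda}\le m_{Z'\Lambda},
\qquad\text{and}\qquad m_{Z\Lambda}\le m_Z .
\end{equation}
For the first statement, condition on $\Lambda$. For the second, condition on
$Z$ and apply Jensen's inequality.

Put $X=1+R_A$ and $Y=1+R_B$. By (A2),
$F_{R_A}^{-1}(v)=F_{X\Lambda}^{-1}(\lambda_Av)$, and likewise at $B$. Therefore
\begin{equation}\label{fix}
m_X(u)=1+m_{X\Lambda}(\lambda_Au),\qquad m_Y(u)=1+m_{Y\Lambda}(\lambda_Bu).
\end{equation}
Let $q=(1-\lambda_B)/(1-\lambda_A)\in(0,1]$, so that
$\lambda_B=q\lambda_A+1-q$, and let
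\[
k=\frac{\lambda_B}{q\lambda_A}=\frac{\gamma_B-1}{\gamma_A-1}.
\]
Convexity of $u\,m_{X\Lambda}(u)$, followed by \eqref{fix} and \eqref{order},
gives
\[
\begin{aligned}
\lambda_B\,m_{X\Lambda}(\lambda_Bu)
&\le q\lambda_A\,m_{X\Lambda}(\lambda_Au)+(1-q)\,m_{X\Lambda}(u)\\
&\le q\lambda_A\{m_X(u)-1\}+(1-q)\,m_X(u).
\end{aligned}
\]
That is,
\begin{equation}\label{key}
m_{X\Lambda}(\lambda_Bu)\le m_X(u)-1/k .
\end{equation}

We finish with a comparison argument that is customary for monotone concave
operators (cf.\ \citealp{Kr}). Let $c=\sup_u m_Y(u)/m_X(u)$, which is at most
$1+B$. Since $m_Y\le m_{cX}$, relations \eqref{order}--\eqref{key} give
\[
m_Y(u)\le1+c\,m_{X\Lambda}(\lambda_Bu)\le c\,m_X(u)-(c/k-1).
\]
Suppose that $c>k$. As $m_X\le1+A$, we obtain
\[
\frac{m_Y(u)}{m_X(u)}\le c-\frac{c/k-1}{1+A}\qquad\text{for all }u,
\]
which contradicts the definition of $c$. Hence $m_Y\le k\,m_X$, and this is (i).

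For (ii), apply \eqref{mean} at $B$ and then (i) with $g(x)=x$:
\[
B<(\gamma_B-1)\Bigl(1+\frac{1+\mu_B}{\gamma_B-1}\Bigr)
\le(\gamma_B-1)\Bigl(1+\frac{1+\mu_A}{\gamma_A-1}\Bigr)
=(\gamma_B-1)\,\frac{\gamma_A+\mu_A}{\gamma_A-1}.
\]
The last inequality in (ii) holds because $\mu_A\le A$.
\end{proof}

For Theorem~\ref{t2} we measure the spread of $\Lambda$ in two ways:
\[
h=\Eb(1-\sqrt\Lambda)^2,\qquad \delta=\Pb(\Lambda<1/2).
\]
Under (A1) and (A2) we have $0<h\le2$, because $l<1$ in the preceding proof.
Lemma~\ref{l1} turns either quantity into a lower bound for $\gamma_B$.
Lemma~\ref{l2} shows that they cannot both be small.

\begin{lemma}\label{l1}
Assume {\rm(A1)}, and {\rm(A2)} at $B$.

\noindent{\rm(a)} If $hB\ge16$, then $\gamma_B>B-(16/h)\{1+\log(hB/16)\}$. In
particular, $\gamma_B\ge B/2$ if $hB\ge96$.

\noindent{\rm(b)} If $\delta>0$, then
$\gamma_B\ge B/[32\log\{e+1/(\delta B)\}]$.
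\end{lemma}

\begin{proof}
(a) Fix $b>0$. Let $Y=1+R_B$, $W=Y/(b+Y)$ and $Z=1+W(\Lambda-1)$, so that
$b+Y\Lambda=(b+Y)Z$. Since $Z\le\max(1,\Lambda)$,
\[
|\sqrt Z-1|=W\,|\sqrt\Lambda-1|\,\frac{\sqrt\Lambda+1}{\sqrt Z+1}
\ge\frac W2\,|\sqrt\Lambda-1| .
\]
Also $\log Z\le2(\sqrt Z-1)=Z-1-(\sqrt Z-1)^2$ and $\Eb Z=1$. Hence
$\Eb\log Z\le-h\,\Eb W^2/4$. By (A2), $R_B$ is stochastically smaller than
$Y\Lambda$, so
\[
\Eb\log(b+R_B)\le\Eb\log(b+Y)+\Eb\log Z
\le\Eb\log(b+R_B)+\frac1b-\frac h4\,\Eb W^2 .
\]
It follows that $\Pb(R_B>b)\le4\Eb W^2\le16/(hb)$. Integrating
$\min\{1,16/(hb)\}$ over $0<b<B$ gives $\mu_B\le(16/h)\{1+\log(hB/16)\}$, and
\eqref{mean} gives the first claim. The second follows because
$(1+\log v)/v\le1/2$ for $v\ge6$.

(b) Let $w=16\log\{e+1/(\delta B)\}$ and $\beta=w/B$. We must show that
$\lambda_B\ge1-2\beta$, and may assume that $\beta<1/2$. Consider the convex
function
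\[
f(r)=\bigl(e^{\beta(B-r)}-1\bigr)^+ .
\]
Fix $r\in[0,B]$ and put $x=1+r$. Then $f(x)\ge f(r)-\beta\{f(r)+1\}$. Let $\tau$
be the tangent line to $f$ at $x$, with $\tau=0$ if $x\ge B$. The function
$f-\tau$ is nonnegative, and it is nonincreasing on $[0,x]$. Since
$\Eb\tau(x\Lambda)=f(x)$,
\begin{equation}\label{sub}
\Eb f(x\Lambda)\ge f(r)-\beta\{f(r)+1\}+\delta\,(f-\tau)(x/2).
\end{equation}

If $f(r)\ge1$, the right side is at least $(1-2\beta)f(r)>0$. If $f(r)<1$, then
$f(x)<1$ and the slope of $\tau$ is at most $2\beta$ in absolute value. As
$x\le B+1$, we get $\tau(x/2)\le w+2$ and $f(x/2)\ge e^{w/2-1}-1$. Since
$w\ge16$,
\[
\delta\,(f-\tau)(x/2)\ge\delta\,(e^{w/2-1}-w-3)\ge\delta we^{w/4}>w/B=\beta .
\]
The right side of \eqref{sub} then exceeds $(1-\beta)f(r)$.

In both cases $\Eb f((1+r)\Lambda)$ is positive and at least $(1-2\beta)f(r)$.
Because $f$ vanishes above $B$, (A2) gives
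$\lambda_B\Eb f(R_B)=\Eb f((1+R_B)\Lambda)$. Hence $\Eb f(R_B)>0$ and
$\lambda_B\ge1-2\beta$.
\end{proof}

\begin{lemma}\label{l2}
Assume {\rm(A1)}, and {\rm(A2)} at $A$ with $2\le\gamma_A\le A$. Let
$\kappa=-A\log\lambda_A$. There is an absolute constant $C_0$ such that
\[
1/h\le C_0\,\gamma_Ae^{2\kappa/3}\qquad\text{or}\qquad
\delta\ge e^{-\kappa}/(41\gamma_A).
\]
\end{lemma}

\begin{proof}
Note that $\kappa\ge A/\gamma_A\ge1$. Put
\[
\beta=-\log\lambda_A+\frac1{1+A},\qquad t=\beta(1+A),\qquad
\varepsilon=5t^2e^{t/2}h .
\]
Then $1\le t\le\kappa+2$ and $1+A\le2\kappa\gamma_A$. If
$\varepsilon>1/\{4(1+A)\}$, then
$1/h\le40\kappa(\kappa+2)^2e^{1+\kappa/2}\gamma_A$, and the first alternative
holds. Assume from now on that $\varepsilon\le1/\{4(1+A)\}$.

Fix $x\in[1,1+A]$. Let $Z=\beta x(1-\Lambda)$ and $\psi(z)=e^z-1-z$. Since
$\Eb Z=0$,
\[
\Eb e^{-\beta x\Lambda}=e^{-\beta x}\{1+\Eb\psi(Z)\}.
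\]
We bound $\psi(Z)$ on three events:
\[
\begin{aligned}
&e^{-\beta x}\psi(Z)\le e^{-\beta x\Lambda}\le1 &&\text{if }\Lambda<1/2;\\
&\psi(Z)\le\tfrac12Z^2e^{t/2}\le\tfrac92t^2e^{t/2}(1-\sqrt\Lambda)^2
&&\text{if }1/2\le\Lambda\le4;\\
&\psi(Z)\le|Z|\le3t(1-\sqrt\Lambda)^2 &&\text{if }\Lambda>4 .
\end{aligned}
\]
Consequently,
\[
\Eb e^{-\beta x\Lambda}\le\delta+(1+\varepsilon)e^{-\beta x}
\le\delta+\lambda_Ae^{-\beta(x-1)} .
\]
Now replace $x$ by $X=1+R_A$ and take expectations. By (A2),
$\lambda_A\Eb e^{-\beta R_A}=\Eb[e^{-\beta X\Lambda};\,X\Lambda\le A]$.
Subtracting this term leaves
\[
\delta\ge\Eb[e^{-\beta X\Lambda};\ X\Lambda>A]
\ge e^{-t-1}\{1/\gamma_A-\Pb(\Lambda>1+1/t)\}.
\]
Since $\sqrt{1+1/t}-1\ge1/(3t)$, Markov's inequality gives
\[
\Pb(\Lambda>1+1/t)\le9t^2h\le2\varepsilon\le1/(2\gamma_A).
\]
Thus $\delta\ge e^{-\kappa-3}/(2\gamma_A)$, and $2e^3<41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
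Write $\lambda=1-1/\gamma$, $\kappa=-A\log\lambda$ and $L=\log(e+H/B)$. Then
$H=\gamma e^\kappa$, $\kappa\ge A/\gamma$ and $L\ge1$.

\emph{The lower bound in} (i). Suppose that $\gamma_A\ge\gamma\ge2$. We know
that $\gamma_B\ge\gamma$, so it suffices to bound $\gamma_BL/B$ below by a
positive absolute constant. Theorem~\ref{t1}(ii) gives
\begin{equation}\label{lin}
\gamma_B\ge\tfrac14B\min(1,\gamma_A/A),
\end{equation}
which settles the case $\gamma_A\ge A$.

Let $\gamma_A<A$. As a function of $\gamma$, $H$ decreases on $(1,1+A]$.
Replacing $\gamma$ by $\gamma_A$ can therefore only decrease $L$, and we may
assume that $\gamma=\gamma_A$. If the second alternative of Lemma~\ref{l2}
holds, then $1/\delta\le41H$, and Lemma~\ref{l1}(b) gives
$\gamma_B\ge B/(160L)$.

Suppose that the first alternative holds. If $hB\ge96$, Lemma~\ref{l1}(a) gives
$\gamma_B\ge B/2$. If $hB<96$, then $H/B\ge e^{\kappa/3}/(96C_0)$. Hence
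$\kappa\le3L+3\log(96C_0)\le C_1L$ for an absolute constant $C_1$, and
\eqref{lin} gives $\gamma_B\ge B/(4\kappa)\ge B/(4C_1L)$.

\emph{The upper bound in} (i). Example (II) with $1/p=\gamma+B$ has
$\gamma_A=\gamma_B=\gamma+B$. This suffices if $B<\gamma$ or $H/B<K$, where $K$
is a large absolute constant.

Otherwise $e^\kappa=H/\gamma\ge H/B\ge K$. We take $K$ large enough that this
forces $\kappa\ge3$ and $20\kappa^2e^{-\kappa}\le1$. As $\lambda\ge1/2$, we also
have $A\ge1$. Use example (II) with any $\theta\in[9/H,10/H]$. For $N=N(A)$ we
have $N\le A+1\le2A$, and so
\[
p^N\ge1-\theta N\ge1-20\kappa e^{-\kappa}\ge1-1/\kappa .
\]
From $A<r_N\le Np^{-N}$ we get $N\ge A(1-1/\kappa)$, that is,
$\lambda^{-N}\ge e^{\kappa-1}$. Therefore
\[
\theta\sum_{j=0}^{N-1}p^j\lambda^{-j-1}\ge\frac\theta2\,\gamma(\lambda^{-N}-1)
\ge\frac{\theta H}8>1 .
\]
Comparison with \eqref{run} shows that $\gamma_A>\gamma$.

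At the level $B$ we have $N(B)\le2B$, so \eqref{run} gives
$1\le(20B/H)\lambda_B^{-2B}$. For $K$ large enough it follows that
\[
\gamma_B\le1+\frac1{-\log\lambda_B}\le1+\frac{2B}{\log\{H/(20B)\}}
\le1+\frac{4B}{L}.
\]

\emph{Proof of} (ii). The ratio $(x-1)/(x+A)$ increases in $x$. Hence
Theorem~\ref{t1}(ii) gives
\[
\Gamma(A,\gamma;B)\ge\max\Bigl\{\gamma,\ 1+B\,\frac{\gamma-1}{\gamma+A}\Bigr\}.
\]
The right side exceeds $\gamma$ when $B>A+\gamma$. When $B\le A+\gamma$, example
(I) with $G\downarrow\gamma$ shows that $\Gamma(A,\gamma;B)=\gamma$. The stated
minimum is thus attained at $B=A+\gamma$.

\emph{Proof of} (iii). Suppose that $\gamma_A\ge\gamma$. Let $b=1-1/(2A+2)$, and
fix an integer $n>2A$. A step from a point of $[0,A]$ with $\Lambda\ge b$ raises
the process by at least $1/2$. Survival for $n$ steps therefore requires some
$\Lambda_i<b$, and so $n\Pb(\Lambda<b)\ge\lambda^n$. Hence
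\[
h\ge(1-\sqrt b)^2\lambda^n/n .
\]
This bound depends only on $A$ and $\gamma$, and Lemma~\ref{l1}(a) gives the
lower bound in (iii).

For the upper bound use example (II), and write $r_j(z)$ for $r_j$ when
$1/p=z$. Let $z_0=\max(\gamma,2)$, and choose $N$ with
$r_N(z_0)\le B<r_{N+1}(z_0)$. Then $N\sim\log B/\log z_0$ as $B\to\infty$. For
large $B$,
\[
r_N(2z_0)\ge(2z_0)^N\ge2z_0^{N+1}+1>B+1 .
\]
So there is an interval of values $z\in(z_0,2z_0)$ for which $B<r_N(z)<B+1$. For
such $z$ we have $N(B)=N$, $\theta\ge1/2$ and $\gamma_A\ge z>\gamma$. Since
$r_jp^j\ge1$ for $j\ge1$, \eqref{run} gives $\mu_B\ge(N-1)/2$. Thus
\[
\gamma_B=r_N(z)-\mu_B\le B+1-(N-1)/2 . \qedhere
\]
\end{proof}

\begin{remark}
The examples of \citet{PT10} require $\Lambda$ to be positive and continuous.
Theorem~\ref{t2} remains true if the infimum is restricted to such laws. Only
the upper bounds need checking.

In example (II), the constructions above allow us to choose $\theta$ so that
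$\gamma_A>\gamma$ and neither level is one of the $r_j$. Replace $\Lambda$ by
$(1-\varepsilon)\Lambda+\varepsilon U$, with $U$ independent and uniform on
$(0,2)$. For small $\varepsilon$, one step conditioned on survival is a weakly
continuous map of the laws on $[0,A]$. By the Schauder--Tychonoff theorem it has
a fixed point, whose survival probability is at least $\theta$.

Let $(\Qb,\eta)$ be a limit point of this law and its survival probability as
$\varepsilon\to0$, and let $P$ be the transition kernel of (II). Then
$\eta\Qb\le\Qb P$, so $\eta^n\Qb\le\Qb P^n$ for all $n$. Taking $n>A$ shows that
$\Qb$ is carried by the $r_j$. Hence $\Qb P$ has no atom at $A$, (A2) passes to
the limit, and $(\Qb,\eta)$ is the solution of \eqref{run}. The same holds at
$B$, so both mean exit times converge to those of (II).

In example (I), spread the lower atom slightly to its left and the upper atom
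slightly to its right, keeping the mean. The lower values then map a short
interval $[a,A]$ into itself, and the upper values map it above $B$. The same
fixed point theorem gives a law that is quasistationary at both levels, with
$\gamma_A=\gamma_B=G$.

We do not claim that the bounds remain sharp under the additional shape
condition (D2) of \citet{PT10}.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Banerjee and Polunchenko(2023)]{BP}
Banerjee, S. and Polunchenko, A.~S. (2023). More on the quasi-stationary
distribution of the Shiryaev--Roberts diffusion. arXiv:2310.19769.

\bibitem[Blackwell(1953)]{Bl}
Blackwell, D. (1953). Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.} \textbf{24} 265--272.

\bibitem[Krasnosel'skii(1964)]{Kr}
Krasnosel'skii, M.~A. (1964). \emph{Positive Solutions of Operator Equations}.
Noordhoff, Groningen.

\bibitem[Pollak(1985)]{P85}
Pollak, M. (1985). Optimal detection of a change in distribution.
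\emph{Ann. Statist.} \textbf{13} 206--227.

\bibitem[Pollak(1987)]{P87}
Pollak, M. (1987). Average run lengths of an optimal method of detecting a
change in distribution. \emph{Ann. Statist.} \textbf{15} 749--779.

\bibitem[Pollak and Tartakovsky(2010)]{PT10}
Pollak, M. and Tartakovsky, A.~G. (2010). On the expectation of the first exit
time of a nonnegative Markov process started at a quasistationary distribution.
arXiv:1006.0965.

\bibitem[Pollak and Tartakovsky(2011)]{PT11}
Pollak, M. and Tartakovsky, A.~G. (2011). On the first exit time of a
nonnegative Markov process started at a quasistationary distribution.
\emph{J. Appl. Probab.} \textbf{48} 589--595.

\bibitem[Polunchenko(2017)]{Pol17}
Polunchenko, A.~S. (2017). On the quasi-stationary distribution of the
Shiryaev--Roberts diffusion. \emph{Sequential Anal.} \textbf{36} 126--149.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}.
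Springer, New York.

\bibitem[Tartakovsky et~al.(2012)]{TPP}
Tartakovsky, A.~G., Pollak, M. and Polunchenko, A.~S. (2012). Third-order
asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection
procedures. \emph{Theory Probab. Appl.} \textbf{56} 457--484.

\end{thebibliography}

\end{document}
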